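\documentclass[12pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{Problem}[theorem]{Problem}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}

\title[An entropy power inequality for local fields]{An entropy power inequality for local fields with large residue field}
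\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Real Gaussian vectors minimize the entropy of independent sums. We prove an analog over a non-archimedean local field with residue field $\F_q$ of characteristic $p$. We consider random vectors whose densities live on a quotient of two lattices that has order $q^n$ and is killed by $p$; the last condition is automatic over $\F_q((t))$. To such a vector we attach a canonical mixture of nested Gaussians whose average entropy is that of the vector. When one of two independent summands is multiplied by a random unit, the entropy of the sum is at least the average entropy of the sums of these Gaussians, up to an error $O(n\log(2n\log_2 q))$. For fixed $n$ and large $q$ the main term is sharp. We deduce an entropic Freiman--Ruzsa theorem for random dilates with the optimal constant $1$ and the same additive error, and a sumset bound in $\F_q^n$ with the optimal exponent. The proof constructs tangent spaces for arbitrary distributions on $\F_q^n$.
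\end{abstract}

\maketitle

\section{Introduction and notation}\label{sec:intro}

The non-degenerate Gaussian measures on a vector space over a local field, as defined by Evans \cite{Eva}, are the uniform measures on lattices. El Maazouz \cite{ElM} showed that their entropies behave like those of real Gaussians: they are supermodular and they detect conditional independence. The related principal minor map was later tropicalized in \cite{ARVY}. These works compare Gaussians with one another. Here we ask whether non-archimedean Gaussians, like real ones, control the entropy of sums of \emph{non-Gaussian} vectors. We first recall the real statement.

\subsection{The entropy power inequality for real random vectors}
Write $h(X)=-\int f\log f$ for the entropy of a vector with density $f$. Let $X,Y$ be independent in $\R^d$, with finite entropies and variances. Let $X^*,Y^*$ be independent Gaussians with proportional covariances such that $h(X^*)=h(X)$ and $h(Y^*)=h(Y)$. The entropy power inequality of Shannon and Stam \cite{Sta} can be written as
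\begin{equation}\label{eq:real}
h(X+Y)\ \ge\ h(X^*+Y^*);
\end{equation}
see \cite{DCT}.

Two difficulties appear over a local field. First, the sum of two independent copies of a Gaussian has the same law as each of them, so a literal translation of \eqref{eq:real} predicts no growth of entropy. We will replace $X^*$ by a \emph{mixture} of Gaussians. Second, arithmetic progressions and subfields have small sums and are far from Gaussian. We will remove them by multiplying one summand by a random unit, an operation that preserves every Gaussian law.

\subsection{Main results}
Let $K$ be a non-archimedean local field with valuation ring $\Ocal$, uniformizer $\pi$, and residue field $k=\F_q$ of characteristic $p$. For a lattice $\Lambda\subset K^d$, let $G_\Lambda$ be uniform on $\Lambda$ and independent of everything else. Fix lattices $\Lambda_-\subset\Lambda_+$ with
\begin{equation}\label{eq:window}
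[\Lambda_+:\Lambda_-]=q^n,\quad n\ge1,\qquad p\Lambda_+\subset\Lambda_- .
\end{equation}
A random vector is \emph{admissible} if it has a density that is supported in $\Lambda_+$ and constant on cosets of $\Lambda_-$. Over $\F_q((t))$, every locally constant density with compact support is admissible for some pair of lattices. Over $\Q_p$, condition \eqref{eq:window} allows only one $p$-adic digit in each direction. Our errors are measured by
\[
\eta=\eta(n)\coloneqq n\log(n\kappa),\qquad\text{where }\kappa\coloneqq4+4\log_2q .
\]
The entropies of admissible vectors fill an interval of length $n\log q$, so $\eta$ is negligible when $\log q$ is large compared with $\log 2n$.

For an admissible $X$ and $0<s<1$, let $\Lambda_s(X)$ be the largest lattice that minimizes
\begin{equation}\label{eq:functional}
\Lambda\longmapsto h(X+G_\Lambda)-s\,h(G_\Lambda).
\end{equation}
We call this family the \emph{Gaussian resolution} of $X$. We will see that it exists, increases with $s$, and satisfies $\int_0^1h(G_{\Lambda_s(X)})\,ds=h(X)$. It plays the role of $X^*$.

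\begin{theorem}\label{thm:epi}
Let $X,Y$ be independent admissible vectors, and let $\E_a$ denote the average over $a\in\Ocal^\times$ for the Haar probability measure. Then
\begin{align*}
\E_a\,h(X+aY)+9\eta\ &\ge\ \int_0^1h\big(G_{\Lambda_s(X)}+Y\big)\,ds\\
&\ge\ \int_0^1\!\!\int_0^1h\big(G_{\Lambda_s(X)+\Lambda_{s'}(Y)}\big)\,ds\,ds' .
\end{align*}
\end{theorem}

Mixtures of nested Gaussians attain the main terms up to a constant depending only on $n$ (Proposition \ref{prop:sharp}), and an error of order $n$ cannot be avoided (Example \ref{ex:error}).

For independent vectors, let $d[X;Y]\coloneqq h(X-Y)-\frac12h(X)-\frac12h(Y)$ be the entropic Ruzsa distance. The first consequence says that small sums force proximity to a Gaussian.

\begin{corollary}\label{cor:pfr}
For independent admissible $X,Y$ we have
\[
d\big[Y;G_{\Lambda_{1/2}(Y)}\big]\ \le\ \E_a\,d[X;aY]+9\eta .
\]
The coefficient $1$ in front of $\E_a\,d[X;aY]$ cannot be lowered, whichever lattice is used on the left.
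\end{corollary}

The same method gives a statement about sets.

\begin{corollary}\label{cor:sets}
Let $0\le\alpha\le1$ and let $A,B\subset\F_q^n$ be nonempty. Suppose that $|A\cap L|\le|L|^\alpha$ for every affine subspace $L$. Then the geometric mean of $|A+aB|$ over $a\in\F_q^\times$ is at least
\[
(n\kappa)^{-9n}\,|A|\,|B|^{1-\alpha}.
\]
\end{corollary}

The exponent is optimal. If $A=A_0^n$ with $|A_0|=q^\alpha$ and $B$ is a coordinate subspace, then the hypothesis holds and $|A+aB|=|A||B|^{1-\alpha}$.

All of this rests on the next theorem. It says that an arbitrary distribution over the residue field has ``tangent spaces'' whose dimension is given by its entropy. No independence is assumed, and $H$ denotes Shannon entropy.

\begin{theorem}\label{thm:tangent}
Let $X$ be a random vector in $k^n$ with law $\mu$. To each $x$ in the support of $\mu$ one can attach a random linear subspace $T_x\subset k^n$ such that
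\begin{equation}\label{eq:size}
\sum_x\mu(x)\,\E\log|T_x|\ \le\ H(X)+\eta
\end{equation}
and, for every random vector $Y$ in $k^n$ jointly distributed with $X$,
\begin{equation}\label{eq:tangent}
\frac1{q-1}\sum_{a\in k^\times}H(X+aY)\ \ge\ H(X)+\sum_x\mu(x)\,\E\,H(Y\bmod T_x\mid X=x)-8\eta .
\end{equation}
The expectations are over the choice of $T_x$.
\end{theorem}

Entropy inequalities for sums in finite groups go back to Wyner and Ziv \cite{WZ}; see also \cite{JA,GV}. Those bounds are expressed through the entropies of the summands. In $\F_q^n$, subspaces prevent any such bound from gaining more than $\log q$, whereas the gain in Theorem \ref{thm:epi} can be a fixed fraction of $n\log q$. For $n=1$, random dilates are handled by counting coincidences, as in Marstrand's projection theorem or in \cite{BKT}. In the setting of Corollary \ref{cor:sets}, that count gives only a constant times $|A|\min(|B|,q^{1-\alpha})$.

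Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2} proved that in a group of torsion $p$ there is a subgroup at distance $O(p^3)\,d[X;Y]$ from $Y$. Their theorem needs no dilates and has no additive error, so Corollary \ref{cor:pfr} does not contain it. In exchange we obtain the exact constant and a submodule.

When $Y$ is a function of $X$, inequality \eqref{eq:tangent} is an entropic form of Dvir's finite field Kakeya theorem \cite{Dvi}; compare \cite{DW,EOT}. The new term is the one involving $T_x$. We use the polynomial method with multiplicities \cite{DKSS}. The idea of sharing vanishing conditions among points by means of adjustable \emph{handicaps} comes from work on the joints problem by Yu and Zhao \cite{YZ} and Tidor, Yu and Zhao \cite{TYZ}, following Zhang \cite{Zha}.

Section \ref{sec:background} collects background and Section \ref{sec:resolution} constructs the Gaussian resolution. Theorem \ref{thm:tangent} is proved in Section \ref{sec:tangent}. Theorem \ref{thm:epi} and its consequences are proved in Section \ref{sec:epi}. Section \ref{sec:infinite} gives an exact version over $\C((t))$.

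\section{Background on lattices, entropy and polynomials}\label{sec:background}

\subsection{Lattices and entropy}
A lattice is an $\Ocal$-submodule of $K^d$ generated by a basis. We normalize Haar measure by $\vol(\Ocal^d)=1$ and use natural logarithms. Thus $h(G_\Lambda)=\log\vol\Lambda$, which is $-\log q$ times the entropy of $\Lambda$ in the convention of \cite{ElM}. The sum $G_\Lambda+G_{\Lambda'}$ has the law of $G_{\Lambda+\Lambda'}$, and
\begin{equation}\label{eq:smooth}
h(X+G_\Lambda)=H(X\bmod\Lambda)+\log\vol\Lambda .
\end{equation}

Put $M\coloneqq\Lambda_+/\Lambda_-$. The ring $\Ocal/p\Ocal$ is a $k$-algebra through the Teichm\"uller representatives, so $M$ is a $k$-vector space of dimension $n$. Admissible laws correspond to laws on $M$, and $h(X)=H(X\bmod\Lambda_-)+\log\vol\Lambda_-$. The last constant cancels in all our statements. We therefore identify admissible vectors with $M$-valued variables, and lattices between $\Lambda_-$ and $\Lambda_+$ with submodules of $M$.

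\subsection{Polynomials}
Let $P_D$ be the space of polynomials of degree at most $D$ in $n$ variables over $k$. Then $((D+1)/n)^n\le\dim P_D\le(D+1)^n$. The Hasse derivatives are defined by $f(y+z)=\sum_\beta\partial^{(\beta)}f(y)z^\beta$. We write $f_{x,j}(y)$ for the homogeneous part of degree $j$ of $f(x+y)$, with $f_{x,j}=0$ for $j<0$. The least $j$ with $f_{x,j}\neq0$ is $\ord_xf$. For a space of polynomials $V$, we write $V^c$ for the span of all products of $c$ elements of $V$, and $V|_S$ for the space of restrictions to a set $S$.

\subsection{Two classical theorems}
We use Macaulay's theorem \cite{Mac}: if forms of degree $j$ in $n$ variables have no common zero in $\bar k^n\setminus\{0\}$, then their ideal contains all forms of degree at least $n(j-1)+1$.

We also use Edmonds' theorem \cite{Edm}: if nonnegative weights $\rho$ on a finite matroid satisfy $\sum_{y\in S}\rho(y)\le\operatorname{rank}S$ for all $S$, then there is a random independent set $I$ with $\Prob(y\in I)=\rho(y)$ for all $y$.

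\section{The Gaussian resolution of a random vector}\label{sec:resolution}

The resolution is a filtration of Harder--Narasimhan type. The following argument is standard in the theory of submodular functions; compare \cite{Fuj}.

\begin{lemma}\label{lem:HN}
Let $M$ be a finite-dimensional vector space and let $\lambda$ be a positive multiple of the dimension function. Let $f$ be a submodular function on the subspaces of $M$ such that $f$ and $\lambda-f$ are nondecreasing and $f(M)=\lambda(M)$. For $0<s<1$, the function $F_s\coloneqq f-s\lambda$ has a largest minimizer $L_s$, which is nondecreasing in $s$. For every subspace $T$,
\[
f(T)\ge\int_0^1\lambda(T+L_s)\,ds,
\]
with equality for $T=0$.
\end{lemma}

\begin{proof}
Let $L$ minimize $F_s$ and let $s'\ge s$. For every subspace $T'$,
\begin{equation}\label{eq:absorb}
F_{s'}(L+T')-F_{s'}(T')\le F_s(L+T')-F_s(T')\le F_s(L)-F_s(L\cap T')\le0 .
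\end{equation}
Hence sums of minimizers of $F_s$ are minimizers, and $L_s\subset L_{s'}$.

The function $\psi(s)=\min_{T'\supset T}F_s(T')$ is piecewise linear, with $\psi(0)=f(T)$ and $\psi(1)=0$. Wherever it is differentiable, every minimizing $T'$ satisfies $\lambda(T')=-\psi'(s)$. By \eqref{eq:absorb}, some minimizing $T'$ contains $T+L_s$. For $T=0$ we may take $T'=L_s$. Now integrate $-\psi'$.
\end{proof}

\begin{proposition}\label{prop:resolution}
Let $X$ be admissible. The lattices $\Lambda_s(X)$ exist, are nondecreasing in $s$, and lie between $\Lambda_-$ and $\Lambda_+$. For every lattice $\Lambda$ between $\Lambda_-$ and $\Lambda_+$,
\begin{equation}\label{eq:exact}
h(X+G_\Lambda)\ge\int_0^1h\big(G_{\Lambda+\Lambda_s(X)}\big)\,ds,\qquad h(X)=\int_0^1h\big(G_{\Lambda_s(X)}\big)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Replacing $\Lambda$ by $\Lambda+\Lambda_-$ does not change $h(X+G_\Lambda)$. Replacing it by $\Lambda\cap\Lambda_+$ does not change $H(X\bmod\Lambda)$. By \eqref{eq:smooth}, either replacement strictly lowers \eqref{eq:functional} if it changes $\Lambda$. So we need only minimize over submodules of $M$.

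For a $k$-subspace $T\subset M$, put $\lambda(T)=\log|T|$ and
\begin{equation}\label{eq:f}
f(T)\coloneqq\E_{u\in\Ocal^\times}H(uX\bmod T)+\lambda(T).
\end{equation}
The class of $uX$ modulo $T\cap T'$ carries the same information as the pair of its classes modulo $T$ and $T'$. Each of those determines the class modulo $T+T'$. Thus $f$ is submodular, and the other hypotheses of Lemma \ref{lem:HN} are clear.

Since $f$ is invariant under $\Ocal^\times$, so is $L_s$. The units generate $\Ocal$ additively, so $L_s$ is a submodule. On submodules, $F_s$ agrees with \eqref{eq:functional} up to a constant. Hence $L_s=\Lambda_s(X)/\Lambda_-$, and \eqref{eq:exact} follows from the lemma.
\end{proof}

\begin{example}
The resolution of $G_\Lambda$ is constant and equal to $\Lambda$. For a non-Gaussian example, let $q\ge4$, $\Lambda_+=\Ocal^2$ and $\Lambda_-=\pi\Ocal^2$, and let $X$ be uniform on the parabola $\{(z,z^2):z\in k\}$. For every line $L$ we have $H(X\bmod L)\ge\log(q/2)\ge\frac12H(X)$. So $\Lambda_s(X)$ equals $\pi\Ocal^2$ for $s<\frac12$ and $\Ocal^2$ for $s\ge\frac12$.
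\end{example}

\section{Tangent spaces of a distribution over the residue field}\label{sec:tangent}

In this section we prove Theorem \ref{thm:tangent}. We give each point $x$ a space $V_x$ of Taylor coefficients whose dimension is at least proportional to $\mu(x)$. We then show that, in suitable coordinates, $V_x$ is typically dense in a box of monomials. The side lengths of this box define $T_x$.

\subsection{Stable spaces of polynomials}

\begin{definition}
A nonzero finite-dimensional space $V\subset k[y_1,\dots,y_n]$ is \emph{stable} if it is spanned by homogeneous polynomials and closed under Hasse derivatives. We write $\deg V$ for the largest degree of its elements.
\end{definition}

A stable space contains $1$, and $V\otimes\bar k$ is invariant under all translations by $\bar k^n$.

\begin{lemma}\label{lem:power}
If $V$ is stable, then $\ell^r\in V^n$ for some nonzero linear form $\ell$ over $k$ and some $r\ge(\deg V)/2n$.
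\end{lemma}

\begin{proof}
We may assume that $V\ne k$. For $e\geq0$, every nonzero polynomial can be written as $f=\sum_\beta y^\beta f_\beta$ with $0\le\beta_i<p^e$ and $f_\beta\in k[y_1^{p^e},\dots,y_n^{p^e}]$. If $\beta$ is maximal with $f_\beta\ne0$, then
\begin{equation}\label{eq:descent}
\partial^{(\beta)}f=f_\beta .
\end{equation}
Let $e$ be maximal such that
\[
W\coloneqq\{g\in k[v_1,\dots,v_n]:g(y_1^{p^e},\dots,y_n^{p^e})\in V\}
\]
contains a nonconstant polynomial. The space $W$ is stable. Put $N=\deg W\ge1$ and $j=\lceil N/n\rceil$. By \eqref{eq:descent},
\[
\deg V\le(N+n)p^e\le2njp^e .
\]

Take a nonzero homogeneous $g\in W$ of degree $N$. By maximality of $e$, the only polynomials of $W$ in $v_1^p,\dots,v_n^p$ are the constants. So \eqref{eq:descent}, with $p$ in place of $p^e$, gives $\beta\in\{0,\dots,p-1\}^n$ such that the \emph{ordinary} derivative $\partial^\beta g=\beta!\,\partial^{(\beta)}g$ is a nonzero constant. In particular $N=|\beta|\le n(p-1)$, and so $j<p$.

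Let $J$ be the space of forms of degree $j$ in $\partial_1,\dots,\partial_n$ that kill the homogeneous part $W_j$. Every derivative of $g$ of order $N-j$ lies in $W_j$. Hence every form of degree $N$ in the ideal of $J$ kills $g$, and this ideal does not contain $\partial^\beta$. Since $N\ge n(j-1)+1$, Macaulay's theorem gives a common zero $c\in\bar k^n\setminus\{0\}$ of $J$. Then $J$ kills $(c\cdot v)^j$. The differentiation pairing in degree $j<p$ is perfect, so $(c\cdot v)^j\in W\otimes\bar k$. By differentiating, $(c\cdot v)^i\in W\otimes\bar k$ for all $i\le j$.

The same holds for the Galois conjugates of $c$. Their span is defined over $k$, so some nonzero $b\in k^n$ is a linear combination of at most $n$ of them. Expanding the power gives $(b\cdot v)^j\in W^n$. Since $k$ is perfect, $\sum_ib_iy_i^{p^e}=\ell^{p^e}$ for a linear form $\ell$. Take $r=jp^e$.
\end{proof}

\begin{lemma}\label{lem:flag}
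For a stable space $V$ there are linear coordinates $y_1,\dots,y_n$ on $k^n$ and integers $\deg V+1=N_1\ge\dots\ge N_n\ge1$ such that, for every $i$:
\begin{enumerate}[label=(\roman*)]
\item every element of $V$ has degree less than $N_i$ in $y_i$;
\item $V^n$ contains a homogeneous polynomial $R_i\equiv y_i^{r_i}\pmod{y_1,\dots,y_{i-1}}$ with $r_i+1\ge N_i/2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $y_1=\ell$ from Lemma \ref{lem:power}. The restriction $\bar V$ of $V$ to the hyperplane $y_1=0$ is stable, and $\deg\bar V\le\deg V$. Apply induction to $\bar V$ and extend its coordinates linearly to $k^n$. For $f\in V$, the coefficient of $y_1^j$ in $f$ is the restriction of $\partial_1^{(j)}f$, so it lies in $\bar V$. This gives (i). For (ii), lift the polynomials found in $\bar V^{n-1}\subset\bar V^n$.
\end{proof}

The next lemma says that a stable space which is dense in its box can interpolate on many points of any distribution. Its coordinates are those in which the degrees are bounded.

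\begin{lemma}\label{lem:interpolate}
Let $V$ be stable, with all elements of degree less than $N_i\le q$ in $y_i$, and put $\theta=\dim V/\prod_iN_i$. Let $Y$ have law $\nu$ on $k^n$. There is a random subset $I$ of the support of $\nu$ such that $V|_I=k^I$ always, and $\rho(y)\coloneqq\Prob(y\in I)$ satisfies $0<\rho\le q^n\nu$ on the support and
\[
\E\log\frac{\rho(Y)}{\nu(Y)}\ \ge\ \sum_{i=1}^n(\log_qN_i)\,H(Y_i\mid Y_{<i})+\log\theta-n(1+\log\kappa).
\]
\end{lemma}

\begin{proof}
For $y$ in the support, put $\nu_i(y)=\Prob(Y_i=y_i\mid Y_{<i}=y_{<i})$ and
\[
\rho(y)=\theta\kappa^{-n}\prod_i\min\big(1,N_i\nu_i(y)\big).
\]
Clearly $0<\rho\le q^n\nu$. By Edmonds' theorem, $I$ exists if $\rho(S)\le\dim V|_S$ for every nonempty subset $S$ of the support.

Regard $S$ as the set of leaves of its tree of prefixes. For $i=n,\dots,1$ in turn, sort the prefixes of length $i-1$ by the dyadic range of their number of children, and keep the class of greatest weight. We obtain $S'\subset S$ with $\rho(S')\ge(\kappa/4)^{-n}\rho(S)$ in which every prefix of length $i-1$ has between $b_i$ and $2b_i$ children, for some integers $b_i\geq1$. Put $c_i=\min(b_i,N_i)$. The sum of $\min(1,N_i\nu_i)$ over the children of a prefix is at most $\min(2b_i,N_i)\le2c_i$. Therefore
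\[
\rho(S)\le\theta\prod_i(c_i/2).
\]

Choose $\Gamma_i\subset\bar k$ consisting of $\lceil N_i/c_i\rceil\le2N_i/c_i$ elements that are distinct modulo $k$, and let $\Gamma=\prod_i\Gamma_i$. In $S'+\Gamma$, every prefix of length $i-1$ has at least $N_i$ children. Counting roots one variable at a time shows that no nonzero element of $V\otimes\bar k$ vanishes on $S'+\Gamma$. By translation invariance, $\dim V\le|\Gamma|\dim V|_{S'}$. Hence $\dim V|_S\ge\theta\prod_i(c_i/2)\ge\rho(S)$.

It remains to estimate
\[
\log(\rho/\nu)=\log\theta-n\log\kappa+\sum_i\min\big(\log N_i,\log(1/\nu_i)\big).
\]
The $i$th term of the sum is at least $(\log_qN_i)\min(\log q,\log(1/\nu_i))$. The expectation of this last minimum is at least $H(Y_i\mid Y_{<i})-1$, because $\E\log^+(1/q\nu_i)\le\E(1/q\nu_i)\le1$.
\end{proof}

\subsection{Sharing polynomials among the points}
Let $A$ be the support of $\mu$ and put $D=\lfloor q/\kappa\rfloor$. Then $D<q$ and
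\begin{equation}\label{eq:dimP}
\dim P_D\ge(q/n\kappa)^n=q^ne^{-\eta}.
\end{equation}
For a handicap $w\in\Z^A$ and $m\in\Z$, set
\[
\Fcal^w_m(D)=\{f\in P_D:\ord_xf\ge m-w_x\text{ for all }x\in A\}.
\]
This is a decreasing filtration of $P_D$. The map $f\mapsto(f_{x,m-w_x})_{x\in A}$ on $\Fcal^w_m(D)$ has kernel $\Fcal^w_{m+1}(D)$. Define
\[
V_x\coloneqq\bigoplus_m\{f_{x,m-w_x}:f\in\Fcal^w_m(D)\}\subset P_D .
\]
The operator $\partial^{(\beta)}$ sends $\Fcal^w_m(D)$ into $\Fcal^w_{m-|\beta|}(D)$ and commutes with translations. So $V_x$ is stable whenever it is nonzero.

\begin{lemma}\label{lem:handicap}
There is a handicap $w$ such that $\dim V_x\ge\mu(x)\dim P_D$ for every $x\in A$.
\end{lemma}

\begin{proof}
Put
\[
\Phi(w)=\sum_mm\dim\big(\Fcal^w_m(D)/\Fcal^w_{m+1}(D)\big),\qquad\Psi(w)=\Phi(w)-\dim P_D\sum_x\mu(x)w_x .
\]
Adding a constant to $w$ does not change $\Psi$. If $\min_xw_x=0$, then $\Fcal^w_{D+1}(D)=0$, so $\Phi(w)\le D\dim P_D$. Since $\mu>0$ on $A$, the function $\Psi$ attains a maximum at some $w$.

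Let $w'$ be obtained from $w$ by lowering $w_x$ by one. The kernel of $f\mapsto f_{x,m-w_x}$ on $\Fcal^w_m(D)$ is $\Fcal^{w'}_m(D)$. Summation by parts gives
\[
\dim V_x=\sum_m\big(\dim\Fcal^w_m(D)-\dim\Fcal^{w'}_m(D)\big)=\Phi(w)-\Phi(w').
\]
The claim is now the inequality $\Psi(w)\ge\Psi(w')$.
\end{proof}

Fix such a $w$. Apply Lemma \ref{lem:flag} to each $V_x$ to obtain coordinates, which depend on $x$, and integers $q\ge N_1(x)\ge\dots\ge N_n(x)$. The crucial point is that these boxes have small total volume.

\begin{lemma}\label{lem:volume}
We have $\sum_{x\in A}\prod_iN_i(x)\le(4n^3q)^n$.
\end{lemma}

\begin{proof}
Let $l$ be an integer larger than all the exponents $r_i$ at all points of $A$, and put $c=n^2l$. For $x\in A$, consider the homogeneous polynomials
\begin{equation}\label{eq:products}
y^\beta R_1^{j_1}\cdots R_n^{j_n},\qquad0\le\beta_i,j_i\le l,
\end{equation}
in the coordinates attached to $x$. The lexicographically smallest monomial of $R_i$, for $y_1>\dots>y_n$, is $y_i^{r_i}$. So every monomial $y^\gamma$ with $\gamma_i\le l(r_i+1)$ is the smallest monomial of a polynomial \eqref{eq:products}. These polynomials therefore span a graded space $U_x$ with
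\[
\dim U_x\ge(l/2n)^n\prod_iN_i(x).
\]

Put $E=cD+nlq+nq$. We claim that every homogeneous $R\in U_x$ equals $f_{x,m-cw_x}$ for some $f\in\Fcal^{cw}_m(E)$ such that $f_{x',m-cw_{x'}}=0$ for all $x'\in A\setminus\{x\}$. Here $m=\deg R+cw_x$.

It suffices to treat \eqref{eq:products}. The factor $\prod_iR_i^{j_i}$ lies in $V_x^c$, and orders of vanishing add under products. So this factor is the relevant Taylor term at $x$ of an element of $\Fcal^{cw}_{m-|\beta|}(cD)$. Multiply that element by $\prod_i(y_i-y_i^q)^{\beta_i}$, whose lowest Taylor term at every point of $k^n$ is $y^\beta$. Then multiply by a polynomial of degree at most $nq$ that is $1$ at $x$ and $0$ elsewhere on $k^n$. This proves the claim.

It follows that $\bigoplus_xU_x$ embeds in the associated graded space of the filtration $\Fcal^{cw}_\bullet(E)$. Hence $\sum_x\dim U_x\le(E+1)^n$. Divide by $l^n$, let $l\to\infty$, and use $n^2D+nq\le2n^2q$.
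\end{proof}

Put $\theta_x=\dim V_x/\prod_iN_i(x)$. Jensen's inequality, the last two lemmas and \eqref{eq:dimP} give
\begin{equation}\label{eq:theta}
\sum_x\mu(x)\log\frac1{\theta_x}\le\log\sum_x\frac{\prod_iN_i(x)}{\dim P_D}\le\eta+n\log(4n^3).
\end{equation}

\subsection{Proof of Theorem \ref{thm:tangent}}
Let $s$ be uniform on $(0,1)$. In the coordinates attached to $x$, define
\[
T_x=\{y:y_i=0\text{ for all }i\text{ with }\log_qN_i(x)>s\}.
\]
Then
\[
\E\log|T_x|=n\log q-\sum_i\log N_i(x)\le n\log q-\log\dim V_x\le\log\frac1{\mu(x)}+\eta,
\]
which proves \eqref{eq:size}. Now let $Y$ be jointly distributed with $X$. Because the $N_i(x)$ are nonincreasing, $T_x$ is cut out by an initial segment of the coordinates. The chain rule gives
\begin{equation}\label{eq:chain}
\E\,H(Y\bmod T_x\mid X=x)=\sum_i(\log_qN_i(x))\,H(Y_i\mid Y_{<i},X=x).
\end{equation}

\smallskip
\emph{Step 1: a random set of pairs.} Apply Lemma \ref{lem:interpolate} to $X$ and to the space of all polynomials of degree at most $\lfloor D/n\rfloor$ in each variable. This space lies in $P_D$ and has $\theta=1$, and $\lfloor D/n\rfloor+1\ge q/n\kappa$. We obtain a random set $I_*\subset A$. Independently, apply the lemma to each $V_x$ and the law of $Y$ given $X=x$, to obtain random sets $I_x$. Put
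\[
I=\{(x,y):x\in I_*,\ y\in I_x\}.
\]
Let $\nu$ be the law of $(X,Y)$. For $\omega$ in its support, let $\rho(\omega)=\Prob(\omega\in I)$ and $\phi=\log(\rho/\nu)$. Then $\phi\le2n\log q$. Using $H(X)\le n\log q$, \eqref{eq:theta} and \eqref{eq:chain}, we get
\begin{equation}\label{eq:phi}
\E_\nu\phi\ge H(X)+\sum_x\mu(x)\,\E\,H(Y\bmod T_x\mid X=x)-\eta',
\end{equation}
where $\eta'=2\eta+n\log(4n^3)+2n(1+\log\kappa)$.

\smallskip
\emph{Step 2: few coincidences on $I$.} Write $\sigma_a(x,y)=x+ay$. We claim that every $J\subset I$ satisfies
\begin{equation}\label{eq:collisions}
\sum_{a\in k}\big(|J|-|\sigma_a(J)|\big)\le2D|J| .
\end{equation}
Let $\tau$ be an indeterminate, and consider the matrix $(f(x+\tau y))$ with rows indexed by $f\in P_{2D}$ and columns by $(x,y)\in I$. For $x\in I_*$, choose $g_x\in P_D$ equal to $1$ at $x$ and to $0$ on the rest of $I_*$. For $f\in\Fcal^w_m(D)$ and $(x',y)\in I$, the expression
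\[
\tau^{w_{x'}-m}(g_xf)(x'+\tau y)
\]
is a polynomial in $\tau$. Its value at $\tau=0$ is $f_{x,m-w_x}(y)$ if $x'=x$, and $0$ otherwise. Since $V_x|_{I_x}=k^{I_x}$, these vectors of values span $k^I$. We have only rescaled rows and columns, so the matrix has rank $|I|$ over $k(\tau)$.

The columns in $J$ therefore have a nonzero maximal minor, which is a polynomial of degree at most $2D|J|$. At $\tau=a$ these columns take at most $|\sigma_a(J)|$ distinct values. So the minor vanishes at $a$ to order at least $|J|-|\sigma_a(J)|$. This proves \eqref{eq:collisions}.

\smallskip
\emph{Step 3: back to entropy.} Order the support of $\nu$ so that $\nu/\rho$ is nonincreasing. Let $I^a$ consist of the first element of $I$ in each fiber of $\sigma_a$ that meets $I$. For an initial segment $J$ of $I$, we have $|J\setminus I^a|=|J|-|\sigma_a(J)|$. On $I$, the function $\nu/\rho$ is a nonnegative combination of indicators of initial segments. So, averaging over $a\in k^\times$, inequality \eqref{eq:collisions} gives
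\[
\E_a\sum_{\omega\in I\setminus I^a}\frac{\nu(\omega)}{\rho(\omega)}\le\varepsilon\sum_{\omega\in I}\frac{\nu(\omega)}{\rho(\omega)},\qquad\varepsilon\coloneqq\frac{2D}{q-1}\le\frac1{\log q}.
\]
Put $\chi_a(\omega)=\Prob(\omega\in I^a)/\rho(\omega)\in[0,1]$. Taking the expectation over $I$ gives $\E_a\E_\nu(1-\chi_a)\le\varepsilon$.

Let $\zeta_a(\omega)$ be the $\nu$-measure of the fiber of $\sigma_a$ through $\omega$. Each fiber contains at most one point of $I^a$, so the sum of $\chi_a\rho$ over a fiber is at most $1$. Consequently $\E_\nu[\chi_ae^\phi\zeta_a]\le1$. Since $\phi+\log\zeta_a\le e^\phi\zeta_a$, we obtain
\[
H(X+aY)\ge\E_\nu[\chi_a\log(1/\zeta_a)]\ge\E_\nu[\chi_a\phi]-1 .
\]
Averaging over $a$ and using $\phi\le2n\log q$ gives $\E_aH(X+aY)\ge\E_\nu\phi-2n-1$. Since $\kappa\ge8$, we have $\eta'+2n+1\le8\eta$. Thus \eqref{eq:tangent} follows from \eqref{eq:phi}. \qed

\begin{proof}[Proof of Corollary \ref{cor:sets}]
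Apply Theorem \ref{thm:tangent} with $X$ uniform on $B$ and $Y$ independent and uniform on $A$. The hypothesis gives $H(Y\bmod T)\ge\log|A|-\alpha\log|T|$ for every subspace $T$. Hence
\[
\E_a\log|B+aA|\ge\log|B|+\log|A|-\alpha(\log|B|+\eta)-8\eta .
\]
Finally, $|B+aA|=|A+a^{-1}B|$.
\end{proof}

\section{The entropy power inequality}\label{sec:epi}

We now apply Theorem \ref{thm:tangent} to each step of the Gaussian resolution.

\begin{proof}[Proof of Theorem \ref{thm:epi}]
The second inequality is \eqref{eq:exact} applied to $Y$. For the first, we work in $M$. Let $f$ be the function \eqref{eq:f} attached to $X$, with $F_s$ and $L_s$ as in Lemma \ref{lem:HN}. List $0$, $M$ and the submodules $L_s$ as
\[
0=M_0\subsetneq M_1\subsetneq\dots\subsetneq M_r=M .
\]
Put $Q_i=M_i/M_{i-1}$ and $n_i=\dim_kQ_i$. Let $s_i$ be the length of the interval $\{s\in(0,1):L_s\subset M_{i-1}\}$.

The module $M_i$ minimizes $F_{s_i}$. Indeed, if $M_i$ is one of the $L_s$, then $s_i$ is the left endpoint of the set of such $s$, and the claim follows by continuity. Otherwise $M_i=M$ and $s_i=1$, and $M$ minimizes $F_1$. Therefore, for every $k$-subspace $T\subset Q_i$ with preimage $\widetilde T\subset M_i$,
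\begin{equation}\label{eq:semistable}
\E_uH(uX\bmod\widetilde T\mid X\bmod M_i)\ge(1-s_i)\big(\log|Q_i|-\log|T|\big).
\end{equation}

By the chain rule, and because conditioning lowers entropy,
\begin{equation}\label{eq:split}
H(X+aY)\ge\sum_iH\big(X+aY\bmod M_{i-1}\mid X\bmod M_i,\ Y\bmod M_i\big).
\end{equation}
Fix $i$ and condition on the classes of $X$ and $Y$ modulo $M_i$. After subtracting representatives and reducing modulo $M_{i-1}$, we get independent $Q_i$-valued variables $X'$ and $Y'$. The corresponding entropy in \eqref{eq:split} is $H(Y'+a^{-1}X')$.

The unit $a^{-1}$ has the law of $bu$, where $b\in k^\times$ and $u\in\Ocal^\times$ are independent and uniform. Apply Theorem \ref{thm:tangent} to $Y'$, with second vector $uX'$. It gives a random subspace $T\subset Q_i$, whose law depends only on that of $Y'$, such that $\E\log|T|\le H(Y')+\eta(n_i)$ and
\[
\E_aH(Y'+a^{-1}X')\ge H(Y')+\E_T\E_uH(uX'\bmod T)-8\eta(n_i).
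\]
Average over the class of $X$ and use \eqref{eq:semistable}. Then average over the class of $Y$. The mean over $a$ of the $i$th term of \eqref{eq:split} is at least
\begin{equation}\label{eq:piece}
(1-s_i)\log|Q_i|+s_iH_i-9\eta(n_i),\qquad H_i\coloneqq H(Y\bmod M_{i-1}\mid Y\bmod M_i).
\end{equation}

On the other hand, $H(G_{M_j}+Y)=\sum_{i\le j}\log|Q_i|+\sum_{i>j}H_i$. Hence
\[
\int_0^1H(G_{L_s}+Y)\,ds=\sum_i\big((1-s_i)\log|Q_i|+s_iH_i\big).
\]
Summing \eqref{eq:piece} over $i$ and using $\sum_i\eta(n_i)\le\eta(n)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pfr}]
Subtract $\frac12h(X)+\frac12h(Y)$ from the first inequality of Theorem \ref{thm:epi}. By the identity in \eqref{eq:exact}, we get
\[
\int_0^1d\big[Y;G_{\Lambda_s(X)}\big]\,ds\le\E_a\,d[X;aY]+9\eta .
\]
By definition, $\Lambda_{1/2}(Y)$ minimizes $d[Y;G_\Lambda]$ over all lattices. This proves the inequality.

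For optimality, let each of $X,Y$ be $0$ or uniform on $M$, with probability $\frac12$ each. Then $d[X;aY]\le\frac n4\log q+\log2$, while $d[Y;G_\Lambda]\ge\frac n4\log q-\log2$ for every $\Lambda$. Now fix $n$ and let $q\to\infty$.
\end{proof}

The same two resolutions serve for all marginals at once. In other words, the entropy vector of a sum is bounded in terms of the Gaussian entropy map of \cite{ElM}.

\begin{corollary}
For $I\subset\{1,\dots,d\}$, let a subscript $I$ denote projection to the coordinates in $I$. For independent admissible $X,Y$,
\[
\E_a\,h\big((X+aY)_I\big)\ge\int_0^1\!\!\int_0^1\log\vol\big((\Lambda_s(X)+\Lambda_{s'}(Y))_I\big)\,ds\,ds'-9\eta .
\]
\end{corollary}

\begin{proof}
Let $\Lambda=\Lambda_-+\{z\in\Lambda_+:z_I=0\}$. Then $\Lambda_+/\Lambda\cong(\Lambda_+)_I/(\Lambda_-)_I$. So $h(Z_I)-h(Z+G_\Lambda)$ is the same constant for every admissible $Z$. Apply the first inequality of Theorem \ref{thm:epi} to $X$ and $Y+G_\Lambda$. Then apply \eqref{eq:exact} to $Y$ and the lattice $\Lambda+\Lambda_s(X)$.
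\end{proof}

We next show that the main terms in Theorem \ref{thm:epi} cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $(L_s)_{0<s<1}$ be any nondecreasing family of lattices between $\Lambda_-$ and $\Lambda_+$. Let $X$ be obtained by choosing $s$ uniformly and then sampling $G_{L_s}$. For every independent admissible $Y$ and every unit $a$,
\[
h(X+aY)\le\int_0^1h\big(G_{\Lambda_s(X)}+Y\big)\,ds+2(n+1)^2\log(n+1).
\]
\end{proposition}

\begin{proof}
The mixture has at most $n+1$ components. Therefore
\begin{equation}\label{eq:mixture}
0\le h(X+aY)-\int_0^1h(G_{L_s}+Y)\,ds\le\log(n+1).
\end{equation}
Take $Y=G_\Lambda$ in \eqref{eq:mixture}. Up to a constant independent of $\Lambda$ and an error in $[0,\log(n+1)]$, the functional \eqref{eq:functional} equals
\[
\int_0^s\log[\Lambda+L_{s'}:\Lambda]\,ds'+\int_s^1\log[\Lambda+L_{s'}:L_{s'}]\,ds' .
\]
This expression vanishes at $\Lambda=L_s$. For $\Lambda\ne L_s$ it is at least $\delta\log q$, where $\delta$ is the distance from $s$ to $0$, $1$ and the at most $n$ jumps of the family. Thus $\Lambda_s(X)=L_s$ outside a set of measure at most $2(n+1)\log(n+1)/\log q$. On that set, the two integrands $h(G_{L_s}+Y)$ and $h(G_{\Lambda_s(X)}+Y)$ differ by at most $n\log q$. Combining this with \eqref{eq:mixture} proves the claim.
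\end{proof}

If $Y$ is also such a mixture, we may apply the proposition to $Y$ and the summand $G_{\Lambda_s(X)}$. This shows that the second inequality of Theorem \ref{thm:epi} is then tight up to the same constant.

\begin{example}\label{ex:error}
Let $M=\Ocal^n/\pi\Ocal^n$. Let $X$ and $Y$ have independent coordinates, each of which is $0$ or uniform on $k$ with probability $\frac12$. As $q\to\infty$, one coordinate has entropy $\alpha\log q=\frac12\log q+\log2+o(1)$. Every subspace $L$ has a complementary coordinate subspace, so $H(X\bmod L)\ge\alpha\log[M:L]$. Hence the resolution of $X$ jumps from $\Lambda_-$ to $\Lambda_+$ at $s=1-\alpha$. Computed in $M$, the first integral in Theorem \ref{thm:epi} equals
\[
n(2\alpha-\alpha^2)\log q=n\big(\tfrac34\log q+\log2+o(1)\big).
\]
But $H(X+aY)=n\big(\frac34\log q+\log4-\frac34\log3+o(1)\big)$. For large $q$ this is smaller by more than $n/8$. So the error term is optimal up to the factor $\log(n\kappa)$ and a constant.
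\end{example}

\section{An exact inequality for an infinite residue field}\label{sec:infinite}

The field $K=\C((t))$ has no Haar measure, but $M=\Lambda_+/\Lambda_-$ is a complex vector space. We may use irreducible subvarieties of $M$ in place of distributions, and dimension in place of entropy. Tangent spaces then exist in the usual sense, and the inequality holds with no error. This case explains what Section \ref{sec:tangent} imitates.

\begin{proposition}
Let $A,B\subset M$ be irreducible subvarieties. For $0<s<1$ there is a largest $\Ocal$-submodule $L_s$ minimizing $\dim(A+L)-s\dim L$. We have $\int_0^1\dim L_s\,ds=\dim A$, and for general $a\in\Ocal^\times$,
\[
\dim(A+aB)\ge\int_0^1\dim(L_s+B)\,ds .
\]
\end{proposition}

\begin{proof}
The units act on $M$ through a connected algebraic group. For a complex subspace $T$, let $f(T)$ be the value of $\dim(uT_xA+T)$ at a general pair $(u,x)$, where $T_xA$ is the tangent space. This function satisfies the hypotheses of Lemma \ref{lem:HN} with $\lambda=\dim$. It is invariant under units, so its largest minimizers are submodules. By generic smoothness, $f(L)=\dim(A+L)$ for a submodule $L$. This gives the first two assertions.

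For general $a$ and general $y\in B$, generic smoothness also gives $\dim(A+aB)=f(T_yB)$ and $\dim(L_s+B)=\dim(L_s+T_yB)$. Apply Lemma \ref{lem:HN} with $T=T_yB$.
\end{proof}

\section{Conclusion}

Over a local field with large residue field, mixtures of nested Gaussians play the extremal role for randomly dilated sums of admissible vectors that Gaussians play for sums over $\R$. Our proof has two limitations. It gives nothing when $q$ is fixed and $n$ grows. It also needs $M$ to be a vector space over the residue field, which already excludes $(\Z/p^2\Z)^d$. An extension of Theorem \ref{thm:tangent} to all scales of $\Q_p$ would contain the $p$-adic Kakeya theorem of Arsovski \cite{Ars}, and we do not know how to combine his method with ours.

\begin{Problem}
Fix a non-archimedean local field $K$ and a dimension $d$, and take $\Lambda_+=\Ocal^d$ and $\Lambda_-=\pi^N\Ocal^d$. Does Theorem \ref{thm:epi} hold with an error $o(N)$ as $N\to\infty$?
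\end{Problem}

\end{document}
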